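\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\bbF}{\mathbb F}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\zo}{\{0,1\}}
\newcommand{\TV}{d_{\mathrm{TV}}}\newcommand{\score}{\mathrm{score}}
\newcommand{\negl}{\mathrm{negl}}\newcommand{\Img}{\mathrm{Im}}
\newcommand{\Com}{\mathsf{Com}}\newcommand{\Ch}{\mathsf{Ch}}

\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Separating Replicability from Differential Privacy\\
without Public-Key Cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

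\begin{document}
\maketitle

\begin{abstract}
A differentially private algorithm can be made replicable at a roughly quadratic
cost in samples (Bun et al.\ [STOC '23]). This conversion is efficient if one-way
functions can be inverted, and it is intractable if rerandomizable public-key
encryption exists. It has remained open whether public-key cryptography is needed
for a computational separation.

We show that it is not. Assuming injective one-way functions, we give a statistical
task on $d$-bit records that is solvable with $\mathrm{polylog}(d)$ samples by an
efficient private algorithm, and also by an inefficient replicable one, while every
efficient replicable algorithm needs $d^{1/3}$ samples. Under one-way permutations,
a constant number of samples suffices for pure differential privacy. We also give
two tasks that are efficiently solvable with privacy but have no polynomial-time
replicable algorithm with any number of samples. The first assumes injective one-way
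functions and asks for exponentially small failure probability. The second assumes
any one-way function, allows constant failure probability, and is in the random
oracle model.

Our main building block is a private sampler that adds dense pseudorandom noise to
its input. We prove that making it replicable with few samples breaks the underlying
generator.
\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy \cite{DMNS06} requires that changing one record has little
effect on the distribution of an algorithm's output. Replicability
\cite{ILPS22,GKM21} requires that two runs with the same coins, on independent
samples, usually return the same output. Statistically the two notions are
equivalent \cite{GKM21,BGH23,KKMV23}. In particular, for tasks with finitely many
outputs, Bun et al.\ \cite{BGH23} turn a private algorithm that uses $n$ samples
into a replicable one that uses $\tilde O(n^2)$ samples. If this conversion were
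efficient, the whole toolkit of private data analysis would be available for
replicable data analysis.

Its one inefficient step is \emph{correlated sampling}, in which two parties holding
nearby distributions use shared coins to draw the same point. Bun et al.\ located the
difficulty of the conversion between two assumptions. If one-way functions can be
inverted, correlated sampling is efficient. If rerandomizable public-key encryption
exists, some task is easy with privacy and hard with replicability. Their hard task
is to output an encryption of a bit, given other encryptions of that bit. Its private
solution rerandomizes a ciphertext, so it relies directly on the structure of the
encryption scheme.

This leaves room for the possibility that only such algebraic structure can obstruct
the conversion. The known positive results are consistent with that possibility.
Efficient statistical query (SQ) algorithms can be made replicable \cite{ILPS22}, and
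Noivirt, Sorrell and Tsfadia \cite{NST26} gave an efficient replicable learner for
parities, the standard example of private learning beyond the SQ model. They
highlight the question of whether a separation follows from one-way functions or
requires public-key cryptography.

In this work we show that public-key cryptography is not required. Injective one-way
functions already make the conversion intractable.

\subsection{Our Results}

Our main result is a task whose replicable sample complexity is small, unless the
algorithm has to be efficient. In the informal statements the parameters
$\eps,\rho$ of privacy and replicability are small constants, and $\delta$ is
negligible.

\begin{theorem}[Sample Complexity Separation]\label{thm:intro:main}
If injective one-way functions exist, there is a statistical task over $\zo^d$ with
the following properties at failure probability $0.1$.
\begin{enumerate}
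\item A polynomial-time $(\eps,\delta)$-private algorithm solves it with
$\mathrm{polylog}(d)$ samples.
\item An inefficient replicable algorithm solves it with $\mathrm{polylog}(d)$ samples.
\item Every polynomial-time replicable algorithm needs more than $d^{1/3}$ samples.
\end{enumerate}
If one-way permutations exist, items 1 and 2 hold with $O(1)$ samples and $\delta=0$.
\end{theorem}

Thus no efficient conversion has sample overhead $n\mapsto\mathrm{poly}(n)$. Under
one-way permutations, none has overhead bounded by any function of $n$. It also
follows that injective one-way functions rule out efficient correlated sampling
(Corollary~\ref{cor:cs}). Up to injectivity, this is a converse to the algorithm of
\cite{BGH23}.

The next two results rule out replicable algorithms with any polynomial number of
samples.

\begin{theorem}[High-Confidence Separation]\label{thm:intro:conf}
If injective one-way functions exist, there is a statistical task over $\zo^d$ on
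which a polynomial-time $(\eps,\delta)$-private algorithm never fails, while every
polynomial-time replicable algorithm has failure probability at least $2^{-d-2}$. In
particular, no replicable algorithm achieves failure probability $\beta$ in time
$\mathrm{poly}(d,\log(1/\beta))$.
\end{theorem}

\begin{theorem}[Random Oracle Separation]\label{thm:intro:rom}
If one-way functions exist, then in the random oracle model there is a task with
efficiently verifiable solutions that a polynomial-time $(\eps,\delta)$-private
algorithm solves with negligible failure probability, and that no polynomial-time
replicable algorithm solves even with failure probability $1/2$.
\end{theorem}

The first two theorems use the one-way function as a black box. This gives a formal
sense in which public-key cryptography is unnecessary.

\begin{corollary}\label{cor:oracle}
There is an oracle relative to which the conclusions of
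Theorems~\ref{thm:intro:main} and~\ref{thm:intro:conf} hold, while key agreement,
and hence public-key encryption, does not exist.
\end{corollary}

\paragraph{What remains open.}
We do not know how to remove injectivity from Theorems~\ref{thm:intro:main}
and~\ref{thm:intro:conf}, or the random oracle from Theorem~\ref{thm:intro:rom}. Like
the separation of \cite{BGH23}, ours concern general statistical tasks rather than PAC
learning. In the first two tasks we have no efficient test for the validity of an output.

\subsection{Paper Structure}
Section~\ref{sec:tech} outlines the proofs, Section~\ref{sec:related} discusses earlier
work, and Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:sampler}
presents the private sampler. Sections~\ref{sec:main}, \ref{sec:conf}
and~\ref{sec:rom} define the three tasks and state the separations formally. The
proofs are in Appendices~\ref{app:sampler}--\ref{app:rom}.

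\section{Technical Overview}\label{sec:tech}

Suppose for simplicity that we have a one-way permutation. It gives a balanced function
$\varphi\colon\bbF_2^\ell\to\{\pm1\}$ that is hard to predict on a uniform input,
although it is easy to sample a uniform $z$ with $\varphi(z)=1$. A record consists of
$m$ blocks $x_1,\dots,x_m\in\bbF_2^\ell$, and two random records agree on most
blocks. The task is to find $y=(y_1,\dots,y_m)$ for which
\[
\score(y)=\E_{x\sim\cD}\sum_{i=1}^m\varphi(y_i+x_i)
\]
exceeds a large constant times $\sqrt m$.

To solve it, choose $\Theta(\sqrt m)$ random blocks, set $y_i=x_i+z_i$ with
$\varphi(z_i)=1$ on those, and fill the other blocks uniformly. The output has density
$\prod_i(1+\gamma\varphi(y_i+x_i))$ with $\gamma=\Theta(1/\sqrt m)$, which is typically
within a constant factor of uniform. So the sampler \emph{uses} $\sqrt m$ blocks of the
data but \emph{reveals} only $O(1)$ bits about them. The cost of privacy depends on what
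is revealed. We show that the cost of efficient replicability depends on what is used.

\paragraph{The Lower Bound (Theorem~\ref{thm:intro:main})}
View a dataset of $N$ records as a matrix with $m$ columns, and draw the distribution
of each column from a Dirichlet prior. The proof has three steps.

First, replicability implies noise stability. A replicable algorithm tolerates
resampling the rows. A spectral comparison shows that it also tolerates replacing a
random $\Theta(1/N)$ fraction of the columns by columns from entirely new distributions.

Second, call a column \emph{pivotal} for an output $y$ if replacing that column almost
always prevents the output $y$. A noise-stable output has only $O(N)$ pivotal columns.

Third, the other columns are useless to an efficient algorithm. The prior is invariant
under shifts. So given $y$ and a challenge $z$, we can generate a fresh $i$-th column for
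which a further sample would be $x_i=y_i+z$. If column $i$ is not pivotal, the algorithm
still outputs $y$ with noticeable probability. This event is efficiently testable, so it is
uncorrelated with $\varphi(z)=\varphi(y_i+x_i)$. A leave-one-out argument then bounds
the score by $O(\sqrt m+N)$, which forces $N=\Omega(\sqrt m)$.

\paragraph{High Confidence (Theorem~\ref{thm:intro:conf})}
Suppose every record satisfies $\varphi(c_i+x_i)=-1$ in all blocks, for a hidden point
$c$. The task is to avoid outputting $c$. Our sampler avoids $c$ without knowing it, as
soon as it uses one block. On the other hand, the records look uniform even to someone
who knows $c$. For most fixed coins, a replicable algorithm has a canonical output on
uniform data. If we place $c$ at that output, an efficient algorithm cannot notice.

\paragraph{Random Oracles (Theorem~\ref{thm:intro:rom})}
Each record is a signature on a random message, and the task is to prove knowledge of
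some signature. A statistically witness-indistinguishable proof is private. If two runs
output the same proof, the same signature can be extracted from both. Their samples
are disjoint, so one run has forged.

\section{Related Work}\label{sec:related}

The closest work is that of Bun et al.\ \cite{BGH23}, described above. Kalavasis et
al.\ \cite{KKVZ24} study efficient replicability in relation to online, SQ and private
learning. They quote the separation of \cite{BGH23} as following from one-way functions,
but its proof uses rerandomizable encryption, and \cite{NST26} list the question as open.
Gaps in sample complexity between efficient and inefficient algorithms, of the kind in
Theorem~\ref{thm:intro:main}, are known from one-way functions in adaptive data analysis
\cite{HU14,SU15}.

Statistical lower bounds for replicability use fingerprinting \cite{BGH23},
isoperimetry \cite{HIKLY24}, or strong data processing inequalities \cite{FLT26}. The
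last of these also exploits a contraction of $1-\Theta(1/N)$ between a parameter and a
sample. Such arguments alone cannot give Theorem~\ref{thm:intro:main}, because our task is
statistically easy. Our spectral step combines the known spectrum of conjugate Gibbs
samplers \cite{DKS08,KZ09} with tensorization as in \cite{Wit75}. The leave-one-out
identity comes from Stein's method \cite{Ste72}. Theorem~\ref{thm:intro:conf} uses a
minimax argument in the style of the hard-core lemma \cite{Imp95}.

Rejection sampling is the standard way to simulate a local randomizer by statistical
queries \cite{KLNRS11} or to compress it \cite{FT21}. It needs the output density of the
randomizer, which for our sampler is hard to compute.

Signatures were used for hardness in differential privacy by Dwork et al.\
\cite{DNRRV09}. Bun, Chen and Vadhan \cite{BCV16} combined them with
witness-indistinguishable proofs to separate computational from statistical privacy,
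and the task in Theorem~\ref{thm:intro:rom} follows their template. The strength of
proofs that do not depend on the witness at all is the subject of \cite{CPW20}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We identify $\zo^\ell$ with $\bbF_2^\ell$, so $+$ on strings is XOR. The \emph{density}
of a distribution is its mass function divided by that of the uniform distribution.
We write $\TV$ for total variation distance and $\E_z$ for expectation over a uniform
$z$. All objects are indexed by a security parameter $\lambda$, and all statements are
for sufficiently large $\lambda$. Cryptographic primitives are assumed secure against
polynomial-size circuits.

\subsection{Statistical Tasks, Replicability and Privacy}

\begin{definition}[Statistical task \cite{BGH23}]
A task consists of a family of distributions $\cD$ over $\cX$ and, for each of them, a
set of \emph{valid} outputs in $\cY$. An algorithm $\cA$ solves it with $n$ samples and
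failure probability $\beta$ if, for every $\cD$ in the family and $S\sim\cD^n$, the
output $\cA(S)$ is valid with probability at least $1-\beta$.
\end{definition}

\begin{definition}[Replicability \cite{ILPS22}]
$\cA$ is $\rho$-replicable if $\Pr[\cA(S;r)\ne\cA(S';r)]\le\rho$ for every distribution
$\cD$ over $\cX$, where $S,S'\sim\cD^n$ and the coins $r$ are independent.
\end{definition}

\begin{definition}[Differential privacy \cite{DMNS06}]
$\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(S)\in E]\le e^\eps\Pr[\cA(S')\in E]+\delta$ for
all events $E$ and all $S,S'\in\cX^n$ that differ in one record.
\end{definition}

We always take $\eps\le1$ and $\delta\le1/2$. If $\cA$ is $(\eps,\delta)$-DP and
$\TV(\cA(S),\cA'(S))\le\eta$ for all $S$, then $\cA'$ is $(\eps,\delta+4\eta)$-DP.

\subsection{Main Tools}

\begin{theorem}[Composition \cite{DMNS06,DRV10}]\label{thm:comp}
Running $m$ algorithms that are each $(\eps_0,0)$-DP, with independent coins, is
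$(m\eps_0,0)$-DP. For every $\delta>0$ it is also
$\big(\eps_0\sqrt{2m\ln(1/\delta)}+m\eps_0(e^{\eps_0}-1),\,\delta\big)$-DP.
\end{theorem}

\begin{theorem}[Correlated sampling \cite{KT02,Hol09}]\label{thm:cs}
For every finite set there is a (possibly inefficient) procedure $\mathsf{CS}$ such that,
for all distributions $P,Q$ on the set, $\mathsf{CS}(P;r)$ is distributed as $P$ and
$\Pr_r[\mathsf{CS}(P;r)\ne\mathsf{CS}(Q;r)]\le2\TV(P,Q)$.
\end{theorem}

\begin{theorem}[Cryptographic tools]\label{thm:crypto}\leavevmode
\begin{enumerate}
\item \cite{GL89} If $f$ is one-way, then $(f(x),r,\langle x,r\rangle)$ is
computationally indistinguishable from $(f(x),r,b)$, for uniform $x,r$ and a uniform bit $b$.
\item \cite{HILL99} If $W$ has min-entropy at least $k+t$ and $h$ is a pairwise independent
hash function with $k$ output bits, then $(h,h(W))$ is $2^{-t/2}$-close to uniform.
\item \cite{Rom90} One-way functions imply signatures that are existentially unforgeable
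under chosen-message attack.
\item \cite{IR89,GT00} With probability one, relative to a random length-preserving
permutation and a $\mathsf{PSPACE}$ oracle, the permutation is one-way against
polynomial-size circuits and no secure key agreement exists.
\end{enumerate}
\end{theorem}

\section{A Private Sampler from Dense Generators}\label{sec:sampler}

\begin{definition}[Dense generator]
Let $G\colon\zo^{\ell-1}\to\zo^\ell$ be a pseudorandom generator with
$\lambda\le\ell\le\mathrm{poly}(\lambda)$, and let $p(z)=2|G^{-1}(z)|$ be the density of
its output. We call $G$ \emph{$C$-dense} if $\kappa:=\Pr_u[p(G(u))>C]$ is negligible.
\end{definition}

\begin{lemma}\label{lem:dense}
Injective one-way functions imply a $C$-dense generator with $C=O(\log\lambda)$. If $f$
is a one-way permutation, then $G(x,r)=(f(x),r,\langle x,r\rangle)$ is $2$-dense with
$\kappa=0$.
\end{lemma}

Fix a generator from Lemma~\ref{lem:dense}. Let $m=\ell^2$ and $d=m\ell=\ell^3$. Until
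Section~\ref{sec:rom}, records and outputs lie in $\cX=\cY=(\bbF_2^\ell)^m$. We round the
parameters $n$ and $\gamma$ below up to integer powers of two, so that the sampler can be
implemented exactly with fair coins.

\begin{algorithm}[H]
\caption{The sampler $\cM_\gamma$}
\begin{algorithmic}[1]
\REQUIRE $S=(x^{(1)},\dots,x^{(n)})\in\cX^n$ and a rate $\gamma\le1/2$.
\FOR{$i=1,\dots,m$, independently}
\STATE With probability $\gamma$, pick $t\in[n]$ and $u\in\zo^{\ell-1}$ uniformly and set
$y_i=x^{(t)}_i+G(u)$.
\STATE Otherwise pick $y_i\in\bbF_2^\ell$ uniformly.
\ENDFOR
\RETURN $y=(y_1,\dots,y_m)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sampler}\leavevmode
\begin{enumerate}
\item $\cM_\gamma$ is $(\eps,4m\kappa)$-DP when $n\ge2\gamma Cm/\eps$. It is
$(\eps,\delta+4m\kappa)$-DP when $n\ge K\gamma C\sqrt{m\ln(1/\delta)}/\eps$, for an
absolute constant $K$.
\item For every distribution $\cD$ over $\cX$ and independent $S,S'\sim\cD^n$,
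\[
\E\,\TV(\cM_\gamma(S),\cM_\gamma(S'))\le\gamma C\sqrt{m/n}+2m\kappa.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sampler}.

\section{The Sample Complexity Separation}\label{sec:main}

Let $\bar p(z)=p(z)\cdot\mathbf 1[p(z)\le C]$ and $\varphi=\bar p-1$. Since $p\ge2$ on
the image of $G$,
\begin{equation}\label{eq:phi}
-1\le\varphi\le C,\qquad\E_z\varphi(z)=-\kappa,\qquad\E_u\varphi(G(u))\ge1-2\kappa.
\end{equation}

\begin{definition}[Correlation task]
The distributions are the products $\cD=\cD_1\times\dots\times\cD_m$ over $\cX$ with
$\frac1m\sum_i\Pr_{v,v'\sim\cD_i}[v=v']\ge0.8$. Let
\[
\psi_i(y)=\E_{v\sim\cD_i}\varphi(y_i+v),\qquad\score(y)=\sum_{i=1}^m\psi_i(y).
\]
An output $y$ is valid if $\score(y)\ge50C\sqrt m$.
\end{definition}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:main}]\label{thm:main}
The correlation task is solved with failure probability $0.1$ by each of the following.
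\begin{enumerate}
\item A polynomial-time $(\eps,\delta+4m\kappa)$-DP algorithm with
$O(C^2\sqrt{\ln(1/\delta)}/\eps)$ samples.
\item For every constant $\rho>0$, an inefficient $\rho$-replicable algorithm with
$O(C^4/\rho^2)$ samples.
\item If $G$ is built from a one-way permutation, a polynomial-time $(\eps,0)$-DP
algorithm with $O(1/\eps)$ samples.
\end{enumerate}
In contrast, every polynomial-size $\rho$-replicable algorithm that solves it with
failure probability $\beta$, where $\rho+\beta\le1/2$, uses more than $\sqrt m=d^{1/3}$
samples.
\end{theorem}

The proof appears in Appendix~\ref{app:main}. Theorem~\ref{thm:intro:main} follows by
taking $\delta=e^{-\ln^2d}$.

\subsection{Direct Applications}

\begin{corollary}[Hardness of correlated sampling]\label{cor:cs}
Assume injective one-way functions exist, and let $\eta>0$ be a constant. No
polynomial-time algorithm $\mathsf{CS}(P;r)$, whose input is a sampling circuit $P$, has
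both of the following properties. Its output distribution is within $0.1$ of that of $P$
in total variation. For circuits $P,Q$ of equal size with $\TV(P,Q)\le\eta$, we have
$\Pr_r[\mathsf{CS}(P;r)=\mathsf{CS}(Q;r)]\ge0.9$.
\end{corollary}

\begin{proof}
By Appendix~\ref{app:upper}, $\cM_\gamma$ solves the correlation task for some
$\gamma=O(C/\sqrt m)$. By Lemma~\ref{lem:sampler} and Markov's inequality, some
$n=O(C^4/\eta^2)$ gives $\TV(\cM_\gamma(S),\cM_\gamma(S'))\le\eta$ with probability
at least $0.9$. Running $\mathsf{CS}$ on the circuit $\cM_\gamma(S)$ is then efficient and
$0.2$-replicable, and fails with probability at most $0.2$. This contradicts
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
The proofs in Appendices~\ref{app:sampler}--\ref{app:conf} use the one-way function and
the replicable algorithm only as subroutines. They therefore hold relative to the oracle of
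Theorem~\ref{thm:crypto}(4).
\end{proof}

\section{The High-Confidence Separation}\label{sec:conf}

Let $H=\bbF_2^\ell\setminus\Img(G)$, which is nonempty. Let $\Lambda=\{a:H+a=H\}$, which
is a subgroup, and set $\beta_0=(|\Lambda|/2^\ell)^m\ge2^{-d}$.

\begin{definition}[Avoidance task]
A point $c\in\cY$ is a \emph{center} of $\cD$ if the support of $\cD$ equals $c+H^m$. The
distributions of the task are those that have a center. An output is valid if it is not a
center.
\end{definition}

The centers of $\cD$ form a coset of $\Lambda^m$, so a uniform guess fails with probability
$\beta_0$. Efficient replicable algorithms can do almost no better.

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:conf}]\label{thm:conf}\leavevmode
\begin{enumerate}
\item With $O(Cm/\eps)$ samples, a polynomial-time $(\eps,4m\kappa)$-DP algorithm solves the
avoidance task with failure probability $2^{-m}\beta_0$. Under one-way permutations it is
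purely private.
\item With the same number of samples, a polynomial-time $(\eps,\negl(\lambda))$-DP algorithm
never fails. An inefficient $0.1$-replicable algorithm with $O(C^2m)$ samples also never fails.
\item Every polynomial-size $0.1$-replicable algorithm has failure probability at least
$\beta_0/4$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:conf}.

\section{The Random Oracle Separation}\label{sec:rom}

Fix a signature scheme from Theorem~\ref{thm:crypto}(3), which does not use the oracle. A
record is a triple $(vk,a,\sigma)$ with $a\in\zo^\lambda$. It is \emph{well formed} if
$\sigma$ is a valid signature of $a$ under $vk$. The standard NP-completeness reduction maps
$vk$ to a directed graph $\Gamma_{vk}$ on $k=\mathrm{poly}(\lambda)$ vertices. It comes with
deterministic polynomial-time maps from valid pairs $(a,\sigma)$ to Hamiltonian cycles of
$\Gamma_{vk}$, and from Hamiltonian cycles to valid pairs.

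The random oracle provides independent random functions
$\Com\colon\zo\times\zo^{4\lambda}\to\zo^\lambda$ and $\Ch\colon\zo^*\to\zo^\lambda$. A
commitment to a bit $b$ is $\Com(b,s)$ for a fresh uniform salt $s$, and its opening is
$(b,s)$. We use Blum's protocol \cite{Blu86} with the Fiat--Shamir transform \cite{FS86},
modified so that the prover also commits to the cycle.

\begin{algorithm}[H]
\caption{$\mathsf{Prove}$}
\begin{algorithmic}[1]
\REQUIRE A well-formed record $(vk,a,\sigma)$, with corresponding cycle $Z$.
\STATE For $j=1,\dots,\lambda$, pick a uniform permutation $\pi_j$ of $[k]$. Commit bit by bit
to $\pi_j$, to the adjacency matrix of $\pi_j(\Gamma_{vk})$, and to the successor table of
$\pi_j(Z)$.
\STATE Let $c$ be the list of all commitments, and let $e=\Ch(vk,c)$.
\STATE If $e_j=0$, open $\pi_j$ and the $j$-th matrix. If $e_j=1$, open the $j$-th cycle and
the $k$ matrix entries along it.
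\RETURN $vk$, $c$ and the openings.
\end{algorithmic}
\end{algorithm}

The verifier recomputes $e$ and checks the openings. For $e_j=0$ it checks that $\pi_j$ is a
permutation and that the matrix is that of $\pi_j(\Gamma_{vk})$. For $e_j=1$ it checks that the
table is a $k$-cycle and that the opened entries are all $1$.

\begin{definition}[Proof task]
For each key pair $(sk,vk)$ there is one distribution. It outputs
$(vk,a,\mathsf{Sign}_{sk}(a))$ for a uniform $a\in\zo^\lambda$. The valid outputs are the
proofs for $vk$ that the verifier accepts.
\end{definition}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:rom}]\label{thm:rom}
With probability one over the oracle, the following hold.
\begin{enumerate}
\item A polynomial-time $(\eps,\delta+\negl(\lambda))$-DP algorithm solves the proof task with
$O(\ln(1/\delta)/\eps)$ samples and failure probability $\delta$.
\item Every uniform polynomial-time $\rho$-replicable algorithm that solves it with failure
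probability $\beta$ has $\rho+\beta\ge1-1/\lambda$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:rom}.

\appendix

\section{Proofs of Lemmas~\ref{lem:dense} and~\ref{lem:sampler}}\label{app:sampler}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
If $f$ is a permutation, the stated map is injective, and it is pseudorandom by
Theorem~\ref{thm:crypto}(1).

Now let $f$ be injective, with its outputs on $\zo^\lambda$ padded to a common length. For
$u=(x_j,r_j)_{j\le\lambda}$, a string of $L=2\lambda^2$ bits, let
$F(u)=(f(x_j),r_j,\langle x_j,r_j\rangle)_{j\le\lambda}$. The map $F$ is injective. By a
hybrid argument, $F(u)$ is indistinguishable from the string $W$ in which the $\lambda$ inner
products are replaced by uniform bits. The min-entropy of $W$ is $L+\lambda$.

Let $L'$ be the output length of $F$, and let $k=\lceil\log_2\lambda\rceil$. Let $h$ be a
uniform polynomial of degree at most $k$ over $\bbF_{2^{L'}}$, with its values truncated to
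$L+1$ bits. This family is $(k+1)$-wise independent, and $h$ is described by a uniform string.
Define $G(h,u)=(h,h(F(u)))$, which stretches by one bit. Its output is indistinguishable from
$(h,h(W))$, which is negligibly close to uniform by Theorem~\ref{thm:crypto}(2).

For fixed $u$, the probability that at least $k$ other inputs $u'$ have $h(F(u'))=h(F(u))$
is at most $\binom{2^L}{k}2^{-k(L+1)}\le1/k!$, which is negligible. Outside this event
$p(G(h,u))\le2k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
For the analysis, let $\bar\cM$ be the variant of $\cM_\gamma$ that replaces $G(u)$ by a uniform
string whenever $p(G(u))>C$. On every input the two are within total variation distance $m\kappa$.
The blocks of $\bar\cM(S)$ are independent, and block $i$ has density
\[
q_{S,i}(z)=1-\gamma+\gamma\kappa+\frac\gamma n\sum_{t=1}^n\bar p\big(z+x_i^{(t)}\big)\ \ge\ \frac12.
\]
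Changing one record changes this by at most $\gamma C/n$. So each block is $(2\gamma C/n,0)$-DP,
and item 1 follows from Theorem~\ref{thm:comp}.

For item 2, the sum has $n$ independent terms in $[0,C]$. Hence
$\E(q_{S,i}(z)-q_{S',i}(z))^2\le\gamma^2C^2/(2n)$ for every $z$. Bounding the KL divergence of
each block by its $\chi^2$ divergence gives
\[
\E\,\mathrm{KL}\big(\bar\cM(S)\,\|\,\bar\cM(S')\big)
\le\sum_{i=1}^m2\,\E\,\E_z\big(q_{S,i}(z)-q_{S',i}(z)\big)^2\le\frac{m\gamma^2C^2}{n}.
\]
Pinsker's and Jensen's inequalities complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bounds}\label{app:upper}

Let $\gamma$ be the power of two in $[120C/\sqrt m,\,240C/\sqrt m)$. Fix a distribution $\cD$ of
the task and any $n\ge1$, and let $y=\cM_\gamma(S)$ for $S\sim\cD^n$. Let $c_i$ be the collision
probability of $\cD_i$. For independent $x,v\sim\cD_i$, we split according to whether $x=v$ and use
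\eqref{eq:phi}:
\[
\E\psi_i(y)=-(1-\gamma)\kappa+\gamma\,\E\varphi(G(u)+x+v)\ \ge\ \gamma(2c_i-1)-3\kappa.
\]
Hence $\E\,\score(y)\ge0.6\gamma m-3\kappa m\ge60C\sqrt m$. Since $\cD$ is a product, the blocks
$y_i$ are independent, so the variance of the score is at most $C^2m$. By Chebyshev's inequality,
$\cM_\gamma$ fails with probability at most $0.01$.

Item 1 now follows from Lemma~\ref{lem:sampler}(1). For item 2, apply Theorem~\ref{thm:cs} to the
distribution $\cM_\gamma(S)$ and use Lemma~\ref{lem:sampler}(2).

For item 3 we have $C=2$, and $\varphi$ is $1$ on $\Img(G)$ and $-1$ elsewhere. Flipping the last
bit of $G(u)$ gives a uniform point with $\varphi=-1$. So on a single record $x$, we can implement
$\cM_\gamma$ as follows. Draw independent signs $b_i$ of mean $\gamma$, and let $y_i+x_i$ be
uniform subject to $\varphi(y_i+x_i)=b_i$. The density at the output is
$W=\prod_i(1+\gamma b_i)$, which the sampler knows, and $\E W=(1+\gamma^2)^m\le B$ for an absolute
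constant $B$.

The private algorithm runs this on one uniformly chosen record. It replaces the result by a
uniform string if $W>100B$, and also independently with probability $1/64$. By Markov's
inequality it fails with probability at most $0.01+0.01+1/64<0.1$. For each chosen record, the
output density lies in $[1/64,\,100B+1]$. Changing one of $n$ records therefore changes the
averaged density by a factor of at most $1+64(100B+1)/n$, so $n=O(1/\eps)$ suffices.

\subsection{Lower Bound}

Let $\cA$ be a polynomial-size algorithm with $N\ge1$ samples and $\rho+\beta\le1/2$.

\paragraph{The prior.}
Let $\alpha=1/9$. Draw $\cD_1,\dots,\cD_m$ independently from the Dirichlet distribution on the
simplex over $\bbF_2^\ell$ with all parameters equal to $\alpha2^{-\ell}$. The expected collision
probability of $\cD_i$ is $(1+\alpha2^{-\ell})/(1+\alpha)\ge0.9$. By Hoeffding's inequality,
$\cD=\prod_i\cD_i$ belongs to the task except with probability $e^{-m/50}$.

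Given $\cD$, let $X,X'\sim\cD^N$ be independent. Write $X_i\in(\bbF_2^\ell)^N$ for the $i$-th
column of $X$. The triples $(\cD_i,X_i,X_i')$ are i.i.d. By averaging, we can fix the coins of
$\cA$ to obtain a deterministic circuit $A$ with
\begin{equation}\label{eq:fix}
\Pr[A(X)\ne A(X')]+\Pr\big[\score(A(X))<50C\sqrt m\big]\le0.51.
\end{equation}

Let $g=\alpha/(N+\alpha)=1/(9N+1)$. Obtain $\tilde X$ from $X$ by \emph{refreshing} each column
independently with probability $g$. A refreshed column consists of $N$ samples from a new draw of
the Dirichlet prior. The following lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Every function $A$ satisfies $\Pr[A(X)=A(\tilde X)]\ge\Pr[A(X)=A(X')]$.
\end{lemma}

\paragraph{Weights.}
Let $w_y(x)=\Pr[A(\tilde X)=y\mid X=x]$, so that $\sum_yw_y(x)=1$. For a function $F$ of
$(y,\cD,X)$, define
\[
[\![F]\!]=\E\sum_{y\in\cY}w_y(X)^2\,F(y,\cD,X).
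\]
This is integration against a nonnegative measure of mass at most $1$. Keep only the term
$y=A(X)$, and apply Jensen's inequality, Lemma~\ref{lem:noise} and \eqref{eq:fix}. This gives
\begin{equation}\label{eq:mass}
\big[\!\big[\mathbf 1[\score(y)\ge50C\sqrt m]\big]\!\big]
\ge\Big(\E\big[w_{A(X)}(X)\,\mathbf 1[\score(A(X))\ge50C\sqrt m]\big]\Big)^2
\ge0.49^2>0.24.
\end{equation}

Let
\[
a_{i,y}(x)=\Pr[A(\tilde X)=y\mid X=x,\text{ column $i$ is refreshed}].
\]
This does not depend on $x_i$, and $\sum_ya_{i,y}(x)=1$. Call $i$ \emph{pivotal} for $(x,y)$ if
$a_{i,y}(x)<1/m^2$, and let $J(x,y)$ be the number of pivotal columns.

\begin{claim}\label{clm:pivot}
$[\![J]\!]\le1/g$.
\end{claim}

\begin{proof}
Splitting according to whether some pivotal column is refreshed gives
$w_y(x)\le(1-g)^J+Jg/m^2$. Since $J\le m$ and $g\le0.1$,
\[
J\,w_y(x)\le Je^{-gJ}+g\le\frac1{eg}+g\le\frac1g.
\]
Multiply by $w_y(x)$ and sum over $y$.
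\end{proof}

The next claim is the only place where the efficiency of $A$ is used.

\begin{claim}\label{clm:crypto}
There is a negligible $\eta$ such that, for every $i$, every $y$, and every fixing $x_{-i}$ of the
other columns,
\[
\Big|\E_{\cD_i,X_i}\big[w_y(x_{-i},X_i)^2\,\psi_i(y)\big]\Big|\le\eta.
\]
\end{claim}

\begin{proof}
Let $V$ be one more sample from $\cD_i$. The expectation equals
$\E[w_y(x_{-i},X_i)^2\varphi(y_i+V)]$. The prior is symmetric, so the law of $(X_i,V)$ is unchanged
when one vector is added to all $N+1$ entries. Hence $V$ is uniform and independent of
$\Delta:=X_i+V$, where $V$ is added to each entry. Substituting $z=y_i+V$, the expectation becomes
\[
\E_z[T(z)\varphi(z)],\qquad\text{where}\quad
T(z)=\E_\Delta\,w_y(x_{-i},\Delta+y_i+z)^2.
\]
Now $T(z)$ is the acceptance probability of the following test. Form the dataset
$(x_{-i},\Delta+y_i+z)$, run $A$ on two independently refreshed copies of it, and accept if both
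outputs equal $y$. The test's randomness consists of $\Delta$, the refreshed positions and the new
columns, and it is independent of $z$. So $T$ is an average of deterministic circuits $T'$ whose
size is bounded by one polynomial, independent of $i$, $y$ and $x_{-i}$. For each of them,
\[
\big|\E_z[T'(z)\varphi(z)]\big|\le\big|\E_uT'(G(u))-\E_zT'(z)\big|+\kappa.
\]
The maximum of the right-hand side over circuits of that size is negligible.
\end{proof}

\paragraph{Bounding the score.}
Let $\chi(t)$ be $t/(C\sqrt m)$ clipped to $[-1,1]$. Abbreviate $s=\score(y)$, $\psi_i=\psi_i(y)$
and $s_{-i}=s-\psi_i$. Then
\[
s\,\chi(s)=\sum_i\psi_i\big(\chi(s)-\chi(s_{-i})\big)
+\sum_{i\text{ pivotal}}\psi_i\,\chi(s_{-i})
+\sum_{i\text{ not pivotal}}\psi_i\,\chi(s_{-i}).
\]
We apply $[\![\cdot]\!]$ to the three sums.
\begin{itemize}
\item The first is at most $\sum_i\psi_i^2/(C\sqrt m)\le C\sqrt m$ pointwise.
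\item The second is at most $CJ$ pointwise, so it contributes at most $C/g$ by
Claim~\ref{clm:pivot}.
\item For the third, fix $i$ and condition on $(\cD_j,X_j)_{j\ne i}$. This determines the set of
outputs $y$ for which $i$ is not pivotal, and that set has at most $m^2$ elements. For each such $y$
it also determines $\chi(s_{-i})\in[-1,1]$. By Claim~\ref{clm:crypto}, each such $y$ contributes at
most $\eta$. The total over all $i$ is at most $m^3\eta\le1$.
\end{itemize}
On the other hand, $s\chi(s)$ is nonnegative, and it equals $s$ when $s\ge C\sqrt m$. By
\eqref{eq:mass},
\[
12C\sqrt m\ \le\ [\![s\chi(s)]\!]\ \le\ C\sqrt m+C(9N+1)+1.
\]
Therefore $9N\ge11\sqrt m-2$, and so $N>\sqrt m$. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Consider one column first. Let $P$ be drawn from the Dirichlet prior, and let $\mu$ be the marginal
law of $x\sim P^N$. For $f\in L^2(\mu)$ define $(Bf)(P)=\E_{x\sim P^N}f(x)$. The adjoint of $B$ is
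$(B^*F)(x)=\E[F(P)\mid x]$. The operator $K=B^*B$ is positive semidefinite, fixes the constants,
and satisfies $\langle f,Kf'\rangle=\E[f(X_1)f'(X_1')]$.

We claim that its eigenvalues orthogonal to the constants are at most $1-g$. Let $\mathcal V_k$ be
the space of functions of $P$ given by polynomials of degree at most $k$. The range of $B$ lies in
$\mathcal V_N$. So $K$ has the same nonzero eigenvalues, with multiplicity, as $BB^*$ restricted to
$\mathcal V_N$.

Write $t^{\overline k}$ and $t^{\underline k}$ for rising and falling factorials, and let $n_v$ be
the number of occurrences of $v$ in $x$. The posterior of $P$ is Dirichlet with parameters
$n_v+\alpha2^{-\ell}$. For exponents $(k_v)$ with sum $k$, the Dirichlet and multinomial moment
formulas give
\[
B^*\Big(\prod_vP(v)^{k_v}\Big)=\frac{\prod_v(n_v+\alpha2^{-\ell})^{\overline{k_v}}}{(N+\alpha)^{\overline k}},
\qquad
B\Big(\prod_vn_v^{\underline{k_v}}\Big)=N^{\underline k}\prod_vP(v)^{k_v}.
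\]
The numerator in the first formula equals $\prod_vn_v^{\underline{k_v}}$ plus a combination of such
products of total degree less than $k$. Hence $BB^*$ preserves each $\mathcal V_k$, and it acts on
$\mathcal V_k/\mathcal V_{k-1}$ as the scalar $N^{\underline k}/(N+\alpha)^{\overline k}$. This scalar
is $1$ on the one-dimensional space $\mathcal V_0$, and it is at most $N/(N+\alpha)=1-g$ for
$1\le k\le N$. This proves the claim.

Refreshing one column corresponds to the operator $K_gf=(1-g)f+g\,\E_\mu f$. Take an orthonormal
eigenbasis of $K$ that contains the constant function. It also diagonalizes $K_g$, and on each basis
vector the eigenvalue of $K$ lies between $0$ and that of $K_g$. The same then holds for
$K^{\otimes m}$ and $K_g^{\otimes m}$ in the product basis. With $f_y=\mathbf 1[A(\cdot)=y]$, we get
\[
\Pr[A(X)=A(X')]=\sum_y\langle f_y,K^{\otimes m}f_y\rangle
\le\sum_y\langle f_y,K_g^{\otimes m}f_y\rangle=\Pr[A(X)=A(\tilde X)].\qquad\qed
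\]

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

\paragraph{Upper bounds.}
Let $c$ be a center of $\cD$. Every record $x$ in the support has $c_i+x_i\notin\Img(G)$ for all $i$.
So if $\cM_{1/2}$ sets even one block to $x_i+G(u)$, its output is not a center. With probability
$2^{-m}$ all blocks are uniform, and then the output is a center with probability $\beta_0$. Together
with Lemma~\ref{lem:sampler}(1), this proves item 1.

For item 2, modify $\cM_{1/2}$ so that, if all $m$ coins choose the uniform branch, the first block
uses the other branch instead. The modified sampler never fails, and on every input it is within
$2^{-m}$ of $\cM_{1/2}$. It is therefore $(\eps,4m\kappa+4\cdot2^{-m})$-DP. Applying
Theorem~\ref{thm:cs} to it gives the replicable algorithm, by Lemma~\ref{lem:sampler}(2).

\paragraph{Lower bound.}
We first show that the complement of the image also carries a pseudorandom distribution.

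\begin{claim}\label{clm:holes}
For every polynomial $s=s(\lambda)$ there is a distribution $\cH$ with support $H$ that no circuit of
size $s$ distinguishes from uniform with advantage more than $2/s$.
\end{claim}

\begin{proof}
It suffices to achieve advantage $1/s$ with support contained in $H$, since we can then mix in the
uniform distribution on $H$ with weight $1/s$. Suppose this is impossible. By the minimax theorem,
there is an average $T$ of size-$s$ circuits and their negations such that
$T(z)\ge\E_{z'}T(z')+1/s$ for all $z\in H$. By Hoeffding's inequality and a union bound, some average
$T'$ of $O(\ell s^2)$ of these circuits is within $1/(4s)$ of $T$ everywhere. Let $\theta=\E_zT'(z)$
and
\[
E=\{z:T'(z)<\theta+1/(2s)\}.
\]
Then $E$ is disjoint from $H$, so $p\ge2$ on $E$. By Markov's inequality, the uniform measure of $E$
is at least $1/(2s+1)$. The output of $G$ lands in $E$ with at least twice the uniform probability.
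Membership in $E$ has polynomial-size circuits, which contradicts the pseudorandomness of $G$.
\end{proof}

Let $\cA$ be a polynomial-size $0.1$-replicable algorithm with $N$ samples. For coins $r$, let $y_r$
be a most likely output of $\cA(\cdot\,;r)$ on a uniform dataset. Call $r$ \emph{good} if $y_r$ has
probability at least $1/2$. For any other $r$, two runs on uniform data disagree with probability at
least $1/2$. So $r$ is good with probability at least $0.8$.

There are $1/\beta_0$ cosets of $\Lambda^m$. Hence for some $c$, the set $R$ of good coins with
$y_r\in c+\Lambda^m$ has probability at least $0.8\beta_0$. Take $\cH$ from Claim~\ref{clm:holes},
with $s\ge20mN$ and $s$ large enough to cover the size of the tests below. Let $\cD$ be the law of
$c+(z_1,\dots,z_m)$ for independent $z_i\sim\cH$. Its centers are exactly $c+\Lambda^m$.

Fix $r\in R$. The test ``$\cA(S;r)=y_r$'' is a polynomial-size circuit in the $mN$ blocks of $S$,
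each shifted by the corresponding $c_i$. Replace these shifted blocks one at a time, from uniform to
$\cH$. This hybrid argument gives
\[
\Pr_{S\sim\cD^N}[\cA(S;r)=y_r]\ge\frac12-\frac{2mN}s\ge0.4.
\]
So $\cA$ outputs a center of $\cD$ with probability at least $0.32\beta_0\ge\beta_0/4$. \qed

\section{Proof of Theorem~\ref{thm:rom}}\label{app:rom}

\paragraph{Proofs hide the record.}
By a Chernoff bound, a union bound and the Borel--Cantelli lemma, the following holds for almost
every oracle and all large $\lambda$. For each bit $b$ and each $z\in\zo^\lambda$,
\[
\Pr_s[\Com(b,s)=z]\in(1\pm2^{-\lambda})\,2^{-\lambda}.
\]
Fix such an oracle and an accepted proof $y$ for $vk$. The challenge is determined by the commitments
in $y$. So $\mathsf{Prove}$ outputs $y$ exactly when three things happen.
\begin{enumerate}
\item The bits opened in $y$ have their displayed values. In each repetition this has probability
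$1/k!$ if $e_j=0$, and $1/(k-1)!$ if $e_j=1$, whichever cycle $Z$ is used.
\item The salts of those bits have their displayed values. This does not depend on $Z$.
\item Each unopened commitment has its displayed value. Given the committed bits, these events are
independent, and each has probability $(1\pm2^{-\lambda})2^{-\lambda}$.
\end{enumerate}
There are polynomially many commitments, and $\mathsf{Prove}$ outputs only accepted proofs. Hence its
output distributions on any two well-formed records with the same $vk$ are within total variation
distance $\mathrm{poly}(\lambda)2^{-\lambda}$.

\paragraph{The private algorithm.}
Let $t(S)$ be the largest number of well-formed records in $S$ that share a key. If $t(S)>n/2$ and
$t(S)+\mathrm{Lap}(1/\eps)>3n/4$, run $\mathsf{Prove}$ on one of those records. Otherwise output
$\bot$. On the distributions of the task $t(S)=n$, so the failure probability is at most
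$e^{-\eps n/4}$.

Let $S,S'$ be neighbors, so that $|t(S)-t(S')|\le1$. Suppose first that the same key has more than
$n/2$ well-formed records in both. Then the noisy test is $\eps$-private by the Laplace mechanism, and
the two proof distributions are negligibly close. Otherwise $t(S),t(S')\le n/2+1$, and each run outputs
$\bot$ except with probability $e^{-\eps(n/4-1)}$. Taking $n=O(\ln(1/\delta)/\eps)$ proves item 1.

\paragraph{No replicable algorithm.}
Fix a polynomial-time oracle algorithm $\cA$ with $N$ samples. We may assume that it runs the verifier
on its own output before halting. Draw the oracle, a key pair, two datasets $S,S'$ and coins $r$. Let
$E$ be the event that $\cA(S;r)=\cA(S';r)$ and that this output is valid. We show that $\Pr[E]$ is
negligible.

Consider the first time that a run queries $\Ch(vk,c)$. A commitment in $c$ is \emph{explained} if this
run has already received it as an answer $\Com(b,s)$. Its value is then the bit $b$ of the first such
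query. A repetition is \emph{complete} if the explained values pass the verifier's checks for both
challenges. A complete repetition gives a permutation $\pi$ and a Hamiltonian cycle of
$\pi(\Gamma_{vk})$. Applying $\pi^{-1}$ and the reduction, we \emph{extract} a valid pair $(a,\sigma)$.

Each run, viewed alone, makes polynomially many queries to an oracle that is independent of its input
and coins. So each of the following events has negligible probability.
\begin{enumerate}
\item Two distinct $\Com$ queries, among those of both runs, have the same answer.
\item In some run, a new $\Com$ query returns a commitment contained in an earlier $\Ch$ query of that run.
\item In some run, a $\Ch$ query has at least $\lambda/2$ incomplete repetitions, yet the explained values
pass all checks for the returned challenge. This has probability at most $2^{-\lambda/2}$ per query.
\item A message extracted from some run does not occur in that run's dataset. A forger can produce such a
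pair by obtaining the dataset from its signing oracle and simulating the run and the random oracle.
\item $S$ and $S'$ share a message. This has probability at most $N^22^{-\lambda}$.
\end{enumerate}
Suppose that $E$ occurs and none of these events does. By the first two, in each run every commitment opened
in the output was explained, with the opened value. By the third, more than half of the repetitions are
complete in each run. So some repetition is complete in both. By the first, its explained permutation and
cycle are the same in both runs, so both runs extract the same message. By the fourth, this message occurs
in both $S$ and $S'$, which is the fifth event. This contradiction shows that $\Pr[E]$ is negligible.

By Markov's inequality, the measure of oracles for which $E$ has conditional probability above $1/\lambda$
is summable in $\lambda$. There are countably many polynomial-time algorithms. So by the Borel--Cantelli
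lemma, for almost every oracle, every $\cA$ and all large $\lambda$, some key pair has $\Pr[E]\le1/\lambda$.
Replicability and correctness give $\Pr[E]\ge1-\rho-\beta$ for every key pair. This proves item 2. \qed

\end{document}
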